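# Fourier Measurements of Fusion Frame Structured Signals: the Coherence Exponent is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that is sparse in a fusion frame can be recovered from few random linear combinations of its blocks when the subspaces are incoherent. Known guarantees for mixed $\ell_1/\ell_2$ minimization ask for about $1+\lambda s$ measurements, where $s$ is the sparsity and $\lambda$ the coherence. We ask how much incoherence helps when the coefficients are random rows of a Fourier matrix. The answer is $1+\sqrt{\lambda s}+\lambda^{3/2}s$. Up to logarithmic factors, this many measurements suffice for a fixed signal in any fusion frame, and they are necessary in the worst case on every sufficiently large finite abelian group. For the Walsh transform with polynomially related parameters, the two bounds agree up to a constant. In contrast to standard Compressed Sensing, Fourier matrices can thus need polynomially more rows than Bernoulli matrices.

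## 1 Introduction

In Compressed Sensing (CS), a fixed $s$-sparse vector of length $N$ is recovered by $\ell_1$ minimization from $O(s\ln N)$ random measurements. This holds for Bernoulli matrices and equally for randomly chosen Fourier coefficients [7, 8].

Fusion frames [10] replace the vectors of a frame by subspaces $W_1,\dots,W_N$. Boufounos, Kutyniok and Rauhut [6] introduced the corresponding recovery problem. A signal has one block in each subspace, at most $s$ blocks are nonzero, and $m$ linear combinations of the blocks are observed. For $k$-dimensional subspaces of coherence $\lambda$ and Bernoulli coefficients, Ayaz [3] proved that mixed $\ell_1/\ell_2$ minimization recovers a fixed signal when $m\gtrsim(1+\lambda s)\ln(Nsk)$. Ayaz, Dirksen and Rauhut [4] obtained a uniform subgaussian result, also linear in $\lambda s$.

In this paper the coefficients come from a Fourier matrix, as they do in parallel magnetic resonance imaging. For $k=1$, the block sampling theorems of Bigot, Boyer and Weiss [5] and of Chun and Adcock [11] apply, and again give $1+\lambda s$ times logarithmic factors. We know of no better bound in terms of $\lambda$ and $s$. Coherence $\lambda$ is possible in ambient dimension about $\lambda^{-2}\ln N$, so counting equations suggests that $1+\lambda^2s$ might be the truth.

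We show that the correct order is the geometric mean of these two quantities,
$$\sqrt{(1+\lambda s)(1+\lambda^2s)}\;\asymp\;1+\sqrt{\lambda s}+\lambda^{3/2}s .$$
For example, let $\lambda=s^{-1/2}$, $k=1$ and $N\asymp s^{10}$. The earlier bound is $s^{1/2}\ln s$. The worst-case number of Walsh measurements is of order exactly $s^{1/4}$, while $O(\ln s)$ Bernoulli measurements suffice. Our upper bound holds for all bounded orthonormal systems and is stable under noise. As in [3], all results concern nonuniform recovery. We do not determine the order for uniform recovery.

### 1.1 Notation

The scalar field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for operator norms and $\overline R$ for the complement of $R\subset[N]$. Block vectors $\mathbf x=(x_j)_{j=1}^N$ are set in boldface, with
$$\|\mathbf x\|_{2,1}=\sum_j\|x_j\|_2,\qquad \|\mathbf x\|_2^2=\sum_j\|x_j\|_2^2,\qquad \|\mathbf x\|_{2,\infty}=\max_j\|x_j\|_2 .$$
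The vector $\mathbf x_R$ agrees with $\mathbf x$ on $R$ and vanishes elsewhere, and $\operatorname{sgn}(\mathbf x)$ is obtained by normalizing the nonzero blocks. The *clipping* of a vector $z$ at level $\tau>0$ is $[z]_\tau=z\min\{1,\tau/\|z\|_2\}$. Block vectors are clipped block by block. The letters $c,C$ denote positive universal constants.

## 2 Background on Fusion Frames

Let $W_1,\dots,W_N\subset\mathbb K^d$ be subspaces of dimension at most $k$, with orthogonal projections $P_j$. They form a *fusion frame* if $\sum_jP_j$ is invertible, which can always be arranged by passing to their span. The signal space is
$$\mathcal H=\{(x_j)_{j=1}^N: x_j\in W_j\}.$$
A signal is *$s$-sparse*, $1\le s\le N$, if at most $s$ of its blocks are nonzero. We write $\mathcal H_R$ for the signals supported on $R$, and $\Phi_R$ for the restriction to $\mathcal H_R$ of a linear map $\Phi$ on $\mathcal H$.

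### 2.1 Sparse recovery problem

Given $A=(a_{tj})\in\mathbb K^{m\times N}$, we observe $\mathbf y=\mathbf{A_P}\mathbf x=\big(\sum_ja_{tj}x_j\big)_{t=1}^m$ and solve
$$(L1)\qquad \min_{\mathbf z\in\mathcal H}\|\mathbf z\|_{2,1}\quad\text{s.t.}\quad \mathbf{A_P}\mathbf z=\mathbf y .$$
We say that $(L1)$ *recovers* $\mathbf x$ if $\mathbf x$ is the unique minimizer.

We call $A$ *$K$-bounded isotropic* if its rows are independent copies of a random vector $a$ with $\mathbb E\,a_i\overline{a_j}=\delta_{ij}$ and $|a_j|\le K$. This is random sampling of a bounded orthonormal system, and necessarily $K\ge1$.

The main example is the *random Fourier matrix* of an abelian group $G$ of order $N$. Its columns are indexed by $G$, and $a_{tj}=\chi_t(j)$ for independent uniformly distributed characters $\chi_t$. Here $K=1$. For $G=\mathbb Z_N$ we obtain the discrete Fourier transform. For $G=\mathbb Z_2^\nu$ we obtain the *random Walsh matrix*, and we may take $\mathbb K=\mathbb R$.

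### 2.2 Relation with other recovery problems

If $d=1$, the problem is standard CS. If each $W_j$ is spanned by a unit vector $u_j$, the $i$-th coordinates of $u_1,\dots,u_N$ form the diagonal profile of the $i$-th of $d$ sensors, and all sensors use the same rows of $A$. This is parallel acquisition with identical sampling [11]. It is in turn a case of block sampling [1, 5], where one observes independent copies of a random linear map $\Phi$ with $\mathbb E\,\Phi^*\Phi=I$.

### 2.3 Incoherence matrix

Following [3], let $\Lambda$ be the matrix with entries $\|P_iP_j\|$ for $i\ne j$ and zero diagonal, and let $\Lambda_S$ consist of its columns indexed by $S$. The *coherence* of the subspaces is the largest entry of $\Lambda$. The arguments of [3, 5] involve only $\Lambda_S$, where $S$ is the support of the signal. Ours also uses the angles between subspaces outside the support, and Remark 3.13 shows that it must.

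## 3 Nonuniform recovery with Fourier matrices

Our main results are the following two theorems.

**Theorem 3.1.** *Let $(W_j)_{j=1}^N$ have coherence at most $\lambda\in[0,1]$, let $\mathbf x\in\mathcal H$ be $s$-sparse, and let $A$ be $K$-bounded isotropic. If $\varepsilon\in(0,1)$ and*
$$m\ge CK^2\big(1+\sqrt{\lambda s}+\lambda^{3/2}s\big)\ln(2Nk)\ln(e/\varepsilon),\tag{1}$$
*then $(L1)$ recovers $\mathbf x$ with probability at least $1-\varepsilon$.*

**Theorem 3.2.** *Let $\lambda\in(0,1]$ and $s\ge2$, and let $G$ be any abelian group of order $N\ge s^{10}$. There are a fusion frame of lines $(W_j)_{j\in G}$ with coherence at most $\lambda$ and $d\le C\lambda^{-2}\ln N$, and an $s$-sparse signal $\mathbf x\ne\mathbf 0$, with the following property. If $A$ is the random Fourier matrix of $G$ and*
$$1\le m\le c\Big(\sqrt{\lambda s}+\frac{\lambda^{3/2}s}{\sqrt{\ln s}}\Big),\tag{2}$$
*then with probability at least $9/10$ every minimizer $\hat{\mathbf x}$ of $(L1)$ satisfies $\|\hat{\mathbf x}-\mathbf x\|_2\ge\|\mathbf x\|_2/3$.*

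**General blocks.** We derive Theorem 3.1 from a result on block sampling. Let $1\le b\le B$. A random linear map $\Phi:\mathcal H\to\mathbb K^d$ is *$(s,b,B)$-regular* if $\mathbb E\,\Phi^*\Phi=I$ and

- **(R1)** $\mathbb E\|\Phi_R^*\Phi_R\mathbf w\|_2^2\le b\|\mathbf w\|_2^2$ whenever $|R|\le3s$ and $\mathbf w\in\mathcal H_R$;
- **(R2)** almost surely, $\|\Phi\mathbf h\|_2\le\sqrt b\,\|\mathbf h\|_2+\sqrt{B/s}\,\|\mathbf h\|_{2,1}$ for all $\mathbf h\in\mathcal H$;
- **(R3)** almost surely, $\|\Phi_{\{j\}}\|^2\le b$ for all $j$.

Throughout we put $\gamma=1+\frac12\ln(B/b)$.

**Theorem 3.3.** *Let $\Phi^{(1)},\dots,\Phi^{(m)}$ be independent copies of an $(s,b,B)$-regular map, and let $\mathbf x\in\mathcal H$ be $s$-sparse. If*
$$m\ge C\sqrt{bB}\,\gamma^{-1}\ln(2Nk)\ln(e/\varepsilon),\tag{3}$$
*then with probability at least $1-\varepsilon$, $\mathbf x$ is the unique minimizer of $\|\mathbf z\|_{2,1}$ subject to $\Phi^{(t)}\mathbf z=\Phi^{(t)}\mathbf x$, $t\in[m]$.*

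### 3.1 Recovery lemma

We use a variant of the inexact dual criterion in [12, Theorem 4.33] and [3]. The signal need not be sparse.

**Lemma 3.4.** *Let $\mathbf x\in\mathcal H$ and $|S|=s$. Let $\Psi$ be a linear map on $\mathcal H$ such that*
$$\|\Psi\mathbf h\|_2^2\ge\tfrac12\|\mathbf h\|_2^2\ \text{ for all }\mathbf h\in\mathcal H_S,\qquad \max_j\|\Psi_{\{j\}}\|^2\le2.\tag{4}$$
*Suppose that $\operatorname{sgn}(\mathbf x_S)=\Psi^*\boldsymbol\zeta+\mathbf w+\mathbf r$, where*
$$\|\boldsymbol\zeta\|_2\le60\sqrt s,\qquad\|\mathbf w\|_2\le\tfrac18,\qquad\mathbf r_S=\mathbf 0,\qquad\|\mathbf r\|_{2,\infty}\le\tfrac14.\tag{5}$$
*Then every $\mathbf h\in\mathcal H$ with $\|\mathbf x+\mathbf h\|_{2,1}\le\|\mathbf x\|_{2,1}$ satisfies*
$$\|\mathbf h\|_2\le16\|\mathbf x_{\overline S}\|_{2,1}+490\sqrt s\,\|\Psi\mathbf h\|_2 .$$

*Proof.* Put $\beta=\|\Psi\mathbf h\|_2$ and $H=\|\mathbf h_{\overline S}\|_{2,1}$. By (4), $\|\mathbf h_S\|_2\le\sqrt2(\beta+\sqrt2H)$, so $\|\mathbf h\|_2\le\sqrt2\beta+3H$. Moreover,
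$$\|\mathbf x\|_{2,1}\ge\|\mathbf x+\mathbf h\|_{2,1}\ge\|\mathbf x_S\|_{2,1}+\operatorname{Re}\langle\operatorname{sgn}(\mathbf x_S),\mathbf h\rangle+H-\|\mathbf x_{\overline S}\|_{2,1}.$$
With (5) this gives
$$H\le2\|\mathbf x_{\overline S}\|_{2,1}+60\sqrt s\,\beta+\tfrac18(\sqrt2\beta+3H)+\tfrac14H .$$
Hence $3H\le16\|\mathbf x_{\overline S}\|_{2,1}+488\sqrt s\,\beta$, and the claim follows. ∎

### 3.2 Auxiliary results

We first check that fusion frame measurements are regular.

**Lemma 3.5.** *In the setting of Theorem 3.1, let $a$ be a row of $A$. Then $\Phi\mathbf h=\sum_ja_jh_j$ is $(s,b,B)$-regular with $b=K^2(1+3\lambda^2s)$ and $B=K^2(1+3\lambda s)$.*

*Proof.* We have $(\Phi^*z)_j=\overline{a_j}P_jz$, so isotropy gives $\mathbb E\,\Phi^*\Phi=I$. For $\mathbf w\in\mathcal H_R$,
$$\mathbb E\|\Phi_R^*\Phi_R\mathbf w\|_2^2\le K^2\sum_{j\in R}\mathbb E\Big\|\sum_{i\in R}a_iP_jw_i\Big\|_2^2=K^2\sum_{i,j\in R}\|P_jw_i\|_2^2\le K^2(1+\lambda^2|R|)\|\mathbf w\|_2^2 .$$
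This is (R1). Expanding the square gives $\|\Phi\mathbf h\|_2^2\le K^2(\|\mathbf h\|_2^2+\lambda\|\mathbf h\|_{2,1}^2)$, which implies (R2). Finally $\|\Phi_{\{j\}}\|\le K$. ∎

For the rest of this subsection and the next, $\Phi$ is any $(s,b,B)$-regular map and the $\Phi^{(t)}$ are independent copies of it.

**Lemma 3.6.** *For $|S|=s$, the map $\Psi\mathbf h=m^{-1/2}(\Phi^{(t)}\mathbf h)_{t=1}^m$ satisfies (4) with probability at least $1-2Nk\,e^{-m/(10b)}$.*

*Proof.* The matrices $X_t=I-(\Phi^{(t)}_S)^*\Phi^{(t)}_S$ are centered and satisfy $X_t\preceq I$. By (R1), $\mathbb EX_t^2\preceq bI$. Theorem 5.1 shows that the first part of (4) fails with probability at most
$$sk\exp\Big(-\frac{m^2/8}{mb+m/6}\Big)\le Nk\,e^{-m/(10b)}.$$
For the second part, apply the same theorem to $(\Phi^{(t)}_{\{j\}})^*\Phi^{(t)}_{\{j\}}-I\preceq bI$. The failure probability is at most $k\,e^{-3m/(8b)}$ for each $j$. ∎

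The next lemma bounds the energy lost by clipping $\Phi^*z$. For incoherent subspaces it is an inequality of Halász–Montgomery type.

**Lemma 3.7.** *Let $\Phi$ be a realization satisfying (R2), let $\mathbf g=\Phi^*z$, and let $\tau>0$ satisfy $\tau\ge\sqrt{B/s}\,\|z\|_2$. Then $\|\mathbf g-[\mathbf g]_\tau\|_2\le\sqrt b\,\|z\|_2$.*

*Proof.* Put $\mathbf h=\mathbf g-[\mathbf g]_\tau$. If $h_j\ne0$, then $g_j$ is a positive multiple of $h_j$ of norm $\|h_j\|_2+\tau$. Therefore
$$\|\mathbf h\|_2^2+\tau\|\mathbf h\|_{2,1}=\langle\mathbf g,\mathbf h\rangle=\langle z,\Phi\mathbf h\rangle\le\sqrt b\,\|z\|_2\|\mathbf h\|_2+\tau\|\mathbf h\|_{2,1}.\qquad∎$$

We now come to the main estimate. It splits the error of one golfing step into a part of small energy and a part that is uniformly small.

**Lemma 3.8.** *Let $|R|\le2s$, $\mathbf w\in\mathcal H_R$ and $\delta\in(0,1)$. Put*
$$Y=\frac{\sqrt b}{\delta}\|\mathbf w\|_2,\qquad z_t=[\Phi^{(t)}\mathbf w]_Y,\qquad\mathbf v=\frac1M\sum_{t=1}^M(\Phi^{(t)})^*z_t,$$
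*with $z_t=0$ if $\mathbf w=\mathbf 0$. Then $\mathbf w-\mathbf v=\mathbf p+\mathbf q$ for random $\mathbf p,\mathbf q\in\mathcal H$ with $\mathbf q_R=\mathbf 0$ and*
$$\mathbb E\|\mathbf p\|_2\le\Big(\frac\delta4+\sqrt{\frac{2b}M}\Big)\|\mathbf w\|_2,\qquad \mathbb E\|\mathbf q\|_{2,\infty}\le\Big(2\delta+\frac{2\sqrt{bB}\ln(2N)}{\delta\gamma M}\Big)\frac{\|\mathbf w\|_2}{\sqrt s}.$$

*Proof.* Assume $\|\mathbf w\|_2=1$, and write $z=[\Phi\mathbf w]_Y$ and $\mathbf g=\Phi^*z$.

We begin with the bias. By (R1), $\mathbb E\|\Phi\mathbf w\|_2^4=\mathbb E\langle\Phi_R^*\Phi_R\mathbf w,\mathbf w\rangle^2\le b$. Also
$$\|\Phi\mathbf w-z\|_2=(\|\Phi\mathbf w\|_2-Y)_+\le\|\Phi\mathbf w\|_2^2/(4Y).$$
For every unit vector $\mathbf h\in\mathcal H$, isotropy and the Cauchy–Schwarz inequality give
$$|\langle\mathbf w-\mathbb E\mathbf g,\mathbf h\rangle|=|\mathbb E\langle\Phi\mathbf w-z,\Phi\mathbf h\rangle|\le\frac{\sqrt b}{4Y}.$$
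Thus $\|\mathbf w-\mathbb E\mathbf g\|_2\le\delta/4$.

Next let $\nu_j=\mathbb E\|(\Phi^*\Phi\mathbf w)_j\|_2^2$. Since $z$ is $\Phi\mathbf w$ times a scalar in $[0,1]$, we have $\mathbb E\|g_j\|_2^2\le\nu_j$. Form $R'$ by adding to $R$ the $s$ indices of $\overline R$ with the largest $\nu_j$, or all of $\overline R$ if there are fewer. Then $\sum_{j\in R'}\nu_j\le b$ by (R1), and so $\nu_j\le b/s$ for $j\notin R'$.

Put $\tau=Y\sqrt{B/s}$ and split $\mathbf g=\mathbf g'+\mathbf g''$, where $\mathbf g''=([\mathbf g]_\tau)_{\overline{R'}}$. As $\|z\|_2\le Y$, Lemma 3.7 yields
$$\mathbb E\|\mathbf g'\|_2^2\le\sum_{j\in R'}\nu_j+b\,\mathbb E\|z\|_2^2\le2b .$$
Let $\mathbf g'_t,\mathbf g''_t$ be the corresponding vectors for $\Phi^{(t)}$, and define
$$\mathbf p=\mathbf w-\mathbb E\mathbf g+\frac1M\sum_t(\mathbb E\mathbf g'-\mathbf g'_t),\qquad\mathbf q=\frac1M\sum_t(\mathbb E\mathbf g''-\mathbf g''_t).$$
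Then $\mathbf p+\mathbf q=\mathbf w-\mathbf v$ and $\mathbf q_R=\mathbf 0$. The bound on $\mathbf p$ follows by independence.

Each block of $\mathbf q$ is an average of independent centered vectors with norm at most $2\tau$ and second moment at most $b/s$. By Lemma 5.2,
$$\mathbb E\|\mathbf q\|_{2,\infty}\le\frac{2\tau\ln(2N)}{\gamma M}+\frac{b\,e^\gamma}{2\gamma\tau s}.$$
Since $\tau=\delta^{-1}\sqrt{bB/s}$ and $e^\gamma=e\sqrt{B/b}$, the first term has the stated form and the second equals $e\delta/(2\gamma\sqrt s)\le2\delta/\sqrt s$. ∎

### 3.3 Proof of Theorems 3.1 and 3.3

We construct the dual vector by the golfing scheme of Gross [13]. Truncation has been used within this scheme before [14]. In addition, we let the support of the residual move, so that large errors outside $S$ are corrected in the next round. This idea comes from the exceptional sets of Candès and Tao [9], who controlled them by restricted isometry. Here Lemma 3.8 takes that role.

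Let $\mathbf x\in\mathcal H$ be arbitrary and let $|S|=s$. Set $\delta=1/800$, and suppose first that
$$m\ge100\,\delta^{-2}\sqrt{bB}\,\gamma^{-1}\ln(2Nk).\tag{6}$$
As $\sqrt{B/b}=e^{\gamma-1}\ge\gamma$, this implies $m\ge100\,\delta^{-2}b\ln(2Nk)$. By Lemma 3.6, (4) holds with probability at least $9/10$.

Let $L=\lceil\log_4s\rceil+1\le3\ln(2N)$. Choose disjoint batches of the indices $t\in[m]$, of sizes
$$m_n=\big\lfloor2^{-n-1}m+m/(2L)\big\rfloor,\qquad n\in[L].$$
Then $m_n\ge2^{-n-1}m$ and $m_n\ge m/(4L)\ge8b/\delta^2$.

Start with $\mathbf w^{(0)}=\operatorname{sgn}(\mathbf x_S)$ and $R_0=S$. In round $n$, condition on the earlier batches and apply Lemma 3.8 to $\mathbf w^{(n-1)}$, $R_{n-1}$ and batch $n$. This gives $\mathbf w^{(n-1)}-\mathbf v^{(n)}=\mathbf p^{(n)}+\mathbf q^{(n)}$. With $\mathbb E_n$ denoting the conditional expectation,
$$\mathbb E_n\|\mathbf p^{(n)}\|_2\le\delta\|\mathbf w^{(n-1)}\|_2,\qquad\mathbb E_n\|\mathbf q^{(n)}\|_{2,\infty}\le(2+2^n)\,\delta\,\frac{\|\mathbf w^{(n-1)}\|_2}{\sqrt s}.\tag{7}$$
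Let $R_n$ be the union of $S$ and the indices of the $s$ largest blocks of $\mathbf p^{(n)}$, so that $|R_n|\le 2s$. Put
$$\mathbf w^{(n)}=\mathbf p^{(n)}_{R_n},\qquad\mathbf r^{(n)}=\mathbf q^{(n)}+\mathbf p^{(n)}_{\overline{R_n}}.$$
The vector $\mathbf r^{(n)}$ vanishes on $S$, and $\|\mathbf r^{(n)}\|_{2,\infty}\le\|\mathbf q^{(n)}\|_{2,\infty}+\|\mathbf p^{(n)}\|_2/\sqrt s$. Summing the identities $\mathbf w^{(n-1)}=\mathbf v^{(n)}+\mathbf w^{(n)}+\mathbf r^{(n)}$ gives
$$\operatorname{sgn}(\mathbf x_S)=\Psi^*\boldsymbol\zeta+\mathbf w^{(L)}+\mathbf r,\qquad\mathbf r=\sum_n\mathbf r^{(n)} .$$
Here $\zeta_t=\sqrt m\,z_t/m_n$ for $t$ in batch $n$, and $\zeta_t=0$ for unused $t$.

By (7), $\mathbb E\|\mathbf w^{(n)}\|_2\le\delta^n\sqrt s$. Hence
$$\mathbb E\|\mathbf w^{(L)}\|_2\le\delta,\qquad\mathbb E\|\mathbf r\|_{2,\infty}\le\sum_{n\ge1}(3+2^n)\delta^n\le10\delta .$$
Since $\mathbb E_n\|z_t\|_2^2\le\|\mathbf w^{(n-1)}\|_2^2$ in batch $n$, we also have
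$$\mathbb E\|\boldsymbol\zeta\|_2\le\sum_n\sqrt{m/m_n}\;\mathbb E\|\mathbf w^{(n-1)}\|_2\le\sqrt s\sum_{n\ge1}2^{(n+1)/2}\delta^{n-1}\le3\sqrt s .$$
By Markov's inequality, each of the three inequalities in (5) fails with probability at most $1/20$. Under (6), the hypotheses of Lemma 3.4 therefore hold with probability at least $3/4$.

Now assume (3). Form $J=\lceil8\ln(1/\varepsilon)\rceil$ disjoint groups of $m'=\lfloor m/J\rfloor$ measurements. For large $C$, the number $m'$ satisfies (6). By Hoeffding's inequality, with probability at least $1-e^{-J/8}\ge1-\varepsilon$ at least half of the groups satisfy the hypotheses of Lemma 3.4. For any $\mathbf h$, the normalized map $\Psi$ of one of these groups obeys
$$\|\Psi\mathbf h\|_2^2\le\frac2{Jm'}\sum_{t=1}^m\|\Phi^{(t)}\mathbf h\|_2^2\le\frac4m\sum_{t=1}^m\|\Phi^{(t)}\mathbf h\|_2^2 .$$
On this event, every $\mathbf h$ with $\|\mathbf x+\mathbf h\|_{2,1}\le\|\mathbf x\|_{2,1}$ satisfies
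$$\|\mathbf h\|_2\le16\|\mathbf x_{\overline S}\|_{2,1}+980\sqrt s\,\Big(\frac1m\sum_{t=1}^m\|\Phi^{(t)}\mathbf h\|_2^2\Big)^{1/2}.\tag{8}$$
Taking $S\supset\operatorname{supp}\mathbf x$ proves Theorem 3.3. Theorem 3.1 follows from Lemma 3.5, because $\gamma\ge1$ and $\sqrt{bB}\le3K^2(1+\sqrt{\lambda s}+\lambda^{3/2}s)$. ∎

**Remark 3.9.** Suppose only that $\mathbb E\,\Phi^*\Phi=I$ and that $\|\Phi_R\|^2\le\beta$ almost surely for all $|R|\le s$. Then $\Phi$ is $(s,3\beta,3\beta)$-regular. Indeed, $\|\Phi_R\|^2\le3\beta$ for $|R|\le3s$ gives (R1) and (R3), and (R2) follows by sorting the blocks of $\mathbf h$ by size and splitting them into groups of $s$. So $m\gtrsim\beta\ln(2Nk)$ suffices. For fusion frames one may take $\beta=K^2\max_{|R|\le s}\|\sum_{j\in R}P_j\|$. The operator norm bounds of Adcock, Boyer and Brugiapaglia [1] are local to the support but assume random signs. Here the signs are arbitrary and the norm is maximized over supports.

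### 3.4 Proof of Theorem 3.2

The idea is easiest to see when $s\ge\lambda^{-2}$. We choose a signal with $\|\mathbf x\|_{2,1}=1$ that is seen by only about a fraction $1/(\lambda^2s)$ of the characters, each of which returns a vector of length about $\lambda$. This imitates the Dirac comb of [8]. Many lines can have cosine about $\sqrt\lambda$ with one direction while their coherence stays below $\lambda$. Such lines reproduce one measurement at cost about $\sqrt\lambda$ without affecting the others. The total cost is about $m/(\lambda^{3/2}s)$, and recovery fails if this is less than one.

For $f:G\to\mathbb K$ write $\hat f(\chi)=\sum_jf(j)\chi(j)$. For nonempty $D\subset G$, let $f_D=|D|^{-2}\,1_D*1_{-D}$. This is a probability vector with support $D-D$. For a uniformly distributed character $\chi$,
$$f_D\le|D|^{-1},\qquad\hat f_D=|D|^{-2}|\hat 1_D|^2\ge0,\qquad\mathbb E\hat f_D(\chi)=f_D(0)=|D|^{-1}.\tag{9}$$

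Call characters $\xi_1,\dots,\xi_n$ *$\beta$-biased on $\Gamma\subset G$* if $|n^{-1}\sum_i\xi_i(g)|\le\beta$ for all $g\in\Gamma\setminus\{0\}$. By Hoeffding's inequality for the real and imaginary parts, independent uniform characters have this property with probability at least $3/4$ when
$$n\ge4\beta^{-2}\ln(16|\Gamma|).\tag{10}$$

**Lemma 3.10.** *For $1\le M\le N$ there is $D\subset G$ with $M/2\le|D|\le M$ such that $V=D-D$ satisfies $|V|\le2|D|$ and $|V-V|\le4|D|$. If $G=\mathbb Z_2^\nu$, then $D$ can be chosen to be a subgroup.*

*Proof.* Let $H$ be maximal among the subgroups of order at most $M$. If $H=G$, take $D=G$. Otherwise choose $g\notin H$. Its order in $G/H$ exceeds $M/|H|$. With $L=\lfloor M/|H|\rfloor$, the set $D=H+\{0,g,\dots,(L-1)g\}$ has $L|H|$ elements and satisfies the three bounds. In $\mathbb Z_2^\nu$ necessarily $L=1$. ∎

**Proposition 3.11.** *There is a universal constant $s_0$ such that the following holds. Let $\alpha,\lambda\in(0,1]$, $\lambda s\ge s_0$ and $N\ge s^{10}$. Take $D$ from Lemma 3.10 with $M=s/2$, and put $S=D-D$. Let $\xi_1,\dots,\xi_n$ be $\lambda$-biased on $S-S$, where $n\le s^3$. Put $\rho=\min\{n,s\}$ and $n'=\lceil16\lambda^{-2}\ln(16N)\rceil$.*

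*Then there are unit vectors $(u_j)_{j\in G}$ in $\mathbb K^{n+n'}$ such that, for $j\ne j'$,*
$$|\langle u_j,u_{j'}\rangle|\le\begin{cases}\lambda&\text{if both indices lie in }S,\\ \alpha/\sqrt\rho&\text{if exactly one does},\\ \alpha^2+\lambda/2&\text{if neither does}.\end{cases}\tag{11}$$
*For the lines $W_j=\mathbb Ku_j$, there is a signal with support $S$ for which the conclusion of Theorem 3.2 holds whenever $1\le m\le\alpha s/(640\sqrt\rho)$.*

*Proof.* We work in $\mathbb K^n\oplus\mathbb K^{n'}$.

*The signal.* For $j\in S$ let $u_j=n^{-1/2}(\xi_i(j))_{i=1}^n$, in the first summand, and let $x_j=f_D(j)u_j$. Then
$$|S|\le2|D|\le s,\qquad\|\mathbf x\|_{2,1}=1,\qquad\|\mathbf x\|_2^2\le1/|D|.$$
Let $\Pi$ be the orthogonal projection onto the span of these $u_j$. Its rank is at most $\rho$. For the standard basis $(e_i)$ of $\mathbb K^n$, put
$$\kappa_i=\max\{\|\Pi e_i\|_2,\sqrt{\rho/n}\},\qquad\phi_i=\Pi e_i/\kappa_i .$$
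Then $\|\phi_i\|_2\le1$, and $|\langle u_j,\phi_i\rangle|=n^{-1/2}/\kappa_i\le\rho^{-1/2}$ for $j\in S$. Since $\sum_i\|\Pi e_i\|_2^2\le\rho$, we have $\sum_i\kappa_i\le2\sqrt{n\rho}$.

The $t$-th measurement is $y_t=n^{-1/2}\sum_i\hat f_D(\chi_t\xi_i)e_i$. It is fixed by $\Pi$, so
$$y_t=\sum_i\theta_{ti}\phi_i,\qquad\theta_{ti}=n^{-1/2}\kappa_i\hat f_D(\chi_t\xi_i)\ge0,\qquad\mathbb E\sum_i\theta_{ti}\le\frac{2\sqrt\rho}{|D|}\le\frac{8\sqrt\rho}s.\tag{12}$$

*The other lines.* Take $F$ from Lemma 3.10 with $M=N/(6s^3)$, and let $V=F-F$. Choose translates $V_i=g_i+V$, $i\in[n]$, that are disjoint from each other and from $S$. A greedy choice works, since at most $4(n-1)M+2sM<N$ shifts are excluded at each step.

Let $\psi_1,\dots,\psi_{n'}$ be characters that are $\lambda/2$-biased on $G$, to be fixed below, and put $v_j=(n')^{-1/2}(\psi_l(j))_{l=1}^{n'}$. Define
$$u_j=\alpha\phi_i\oplus\sqrt{1-\alpha^2\|\phi_i\|_2^2}\;v_j\qquad(j\in V_i),$$
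and $u_j=0\oplus v_j$ for the remaining $j\notin S$. These unit vectors satisfy (11).

*Choice of the $\psi_l$.* Put $\psi_0=1$. For $\mu=(t,l)\in[m]\times\{0,\dots,n'\}$ let $\omega_\mu=\chi_t\psi_l$, and set
$$\Delta_m=\sum_{\mu\ne\mu'}\hat f_F(\omega_\mu\overline{\omega_{\mu'}}).$$
If the $\chi_t$ and $\psi_1,\dots,\psi_{n'}$ are all independent and uniform, then each character in this sum is uniform. By (9), $\mathbb E\Delta_s\le s^2(n'+1)^2/|F|$. By (10) and Markov's inequality, we can fix $\psi_1,\dots,\psi_{n'}$ that are $\lambda/2$-biased on $G$ and for which the expectation of $\Delta_s$ over the $\chi_t$ is at most twice this bound. The terms are nonnegative and $m\le s$, so
$$\mathbb P(\Delta_m>1/2)\le\frac{4s^2(n'+1)^2}{|F|}\le\frac{Cs^9\ln^2N}N\le\frac1{20}$$
when $s_0$ is large enough.

*A cheaper feasible signal.* Suppose $\Delta_m\le1/2$. For each $i\in[n]$ we seek a function $h_i$ supported on $V_i$ with
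$$\hat h_i(\chi_t)=\theta_{ti}/\alpha,\qquad\hat h_i(\chi_t\psi_l)=0\qquad(t\in[m],\ l\in[n']).\tag{13}$$
Take $h_i(j)=f_F(j-g_i)\sum_\mu c_\mu\overline{\omega_\mu(j)}$. Then (13) is a square linear system for $(c_\mu)$, with matrix entries $(\omega_\mu\overline{\omega_{\mu'}})(g_i)\,\hat f_F(\omega_\mu\overline{\omega_{\mu'}})$. The diagonal entries equal $1$, and the moduli of the others sum to $\Delta_m$. The matrix therefore has an inverse of $\ell_1\to\ell_1$ norm at most $2$, and the solution satisfies
$$\|h_i\|_1\le\sum_\mu|c_\mu|\le\frac2\alpha\sum_t\theta_{ti}.$$

Put $x'_j=h_i(j)u_j$ for $j\in V_i$, and $x'_j=0$ elsewhere. By (12) and (13), $\mathbf{A_P}\mathbf x'=\mathbf y$. Furthermore $\|\mathbf x'\|_{2,1}\le\frac2\alpha\sum_{t,i}\theta_{ti}$. The right side has expectation at most $16m\sqrt\rho/(\alpha s)\le1/40$, so it exceeds $1/2$ with probability at most $1/20$.

With probability at least $9/10$, every minimizer thus has $\|\hat{\mathbf x}\|_{2,1}\le1/2$. In that case $\|(\mathbf x-\hat{\mathbf x})_S\|_{2,1}\ge1/2$, and
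$$\|\mathbf x-\hat{\mathbf x}\|_2\ge\frac1{2\sqrt{2|D|}}\ge\frac{\|\mathbf x\|_2}3.\qquad∎$$

We can now prove Theorem 3.2. If $\lambda s<s_0$ and $c$ is small, no $m$ satisfies (2), and the lines spanned by vectors $v_j$ as above will do. Otherwise use (10) to choose the $\xi_i$, with $n=\lceil4\lambda^{-2}\ln(32s)\rceil$. This is at most $s^3$ for large $s_0$. Take $\alpha=\sqrt{\lambda/2}$. Since $\rho\ge1/\lambda$, all three bounds in (11) are at most $\lambda$. The lines span a space of dimension at most $n+n'\le C\lambda^{-2}\ln N$. Finally,
$$\frac{\alpha s}{\sqrt\rho}=\sqrt{\lambda/2}\,\max\Big\{\sqrt s,\frac s{\sqrt n}\Big\},\tag{14}$$
so (2) implies the condition on $m$ in Proposition 3.11. ∎

### 3.5 A special case

For Walsh matrices with polynomially related parameters, the logarithms disappear from both bounds.

**Theorem 3.12.** *Fix $0<\kappa<1$ and $p>10$. Let $s\ge2$ and $\lambda=s^{-\kappa}$, and let $N\in[s^{10},s^p]$ be a power of two. Let $m^\star$ be the least $m$ with the following property: for every fusion frame of $N$ subspaces with $k\le N$ and coherence at most $\lambda$, each $s$-sparse signal is recovered by $(L1)$ from $m$ random Walsh measurements with probability at least $1/2$. Then*
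$$m^\star\asymp\sqrt{\lambda s}+\lambda^{3/2}s,$$
*with constants depending only on $\kappa$ and $p$.*

*Proof.* In Lemma 3.5 we have $B/b\ge\frac12\min\{\lambda s,1/\lambda\}=\frac12s^{\min\{\kappa,1-\kappa\}}$. Hence $\gamma^{-1}\ln(2Nk)$ is bounded, and Theorem 3.3 gives the upper bound.

For the lower bound we may assume that $s$ is large. We replace the random $\xi_i$ by a standard small-bias family, cf. [2]. Let $\ell=\lceil1/\kappa\rceil$, and let $q$ be a power of two in $[\ell/\lambda,2\ell/\lambda)$. The set $S$ is now a subgroup of order at most $s\le q^\ell$. It therefore embeds additively into the polynomials of degree less than $\ell$ over $\mathbb F_q$. For $(\xi,\eta)\in\mathbb F_q^2$, consider the character $g\mapsto(-1)^{\operatorname{Tr}(\eta\,g(\xi))}$ of $S$, and extend it to $G$. At $g\ne0$, the average of these $n=q^2$ characters is the fraction of $\xi$ with $g(\xi)=0$, which is less than $\ell/q\le\lambda$.

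Apply Proposition 3.11 with $\alpha=\sqrt{\lambda/2}$. Again $\rho\ge1/\lambda$, so the coherence is at most $\lambda$. Since $\sqrt n\le2\ell/\lambda$, (14) gives the lower bound. ∎

The following remarks show that the exponent $3/2$ depends on the coherence hypothesis, on the matrix and on the decoder.

**Remark 3.13.** Let $\lambda^2s\ge1$ and $\lambda s\ge s_0$, and take $\alpha=1$ in the proof of Theorem 3.2. Then $\rho\ge\lambda^{-2}$, so all entries of $\Lambda_S$ are still at most $\lambda$. Recovery now fails for $m\le c\lambda s/\sqrt{\ln s}$. For Fourier matrices, an entrywise bound on $\Lambda_S$ alone thus cannot improve the linear dependence on $\lambda s$ by more than a logarithm.

**Remark 3.14.** For comparison, let $A$ be Bernoulli. In Lemma 3.8 omit the clipping, and take $\mathbf p=(\mathbf w-\mathbf v)_R$ and $\mathbf q=-\mathbf v_{\overline R}$. By (R1), $\mathbb E\|\mathbf p\|_2\le\sqrt{b/M}\,\|\mathbf w\|_2$. For $j\notin R$, the block $v_j=M^{-1}\sum_t\sum_{i\in R}a_{tj}a_{ti}P_jw_i$ is a Rademacher sum. So (15) and a union bound give
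$$\mathbb E\|\mathbf q\|_{2,\infty}\le C\lambda\sqrt{\ln(2N)/M}\;\|\mathbf w\|_2 .$$
Hence (7) holds once $m\ge Cb\ln(2Nk)$. The rest of Section 3.3 is unchanged, and $C(1+\lambda^2s)\ln(2Nk)\ln(e/\varepsilon)$ Bernoulli measurements suffice.

**Remark 3.15.** The large error in Theorem 3.2 is specific to the decoder. For a $K$-bounded isotropic matrix, a batch of $M$ rows gives the unbiased estimate $M^{-1}\sum_t\overline{a_{tj}}P_jy_t$ of $x_j$. Its mean square error is at most $\epsilon_j^2=K^2(\|x_j\|_2^2+\lambda^2\|\mathbf x\|_2^2)/M$.

Apply the median device of [16] to $\lceil8\ln(10N)\rceil$ batches. With probability at least $9/10$, for every $j$ more than half of the estimates lie within $2\epsilon_j$ of $x_j$. The estimate that is the center of the smallest ball containing a majority then lies within $6\epsilon_j$. Keeping the $s$ largest of the selected blocks gives an error of at most $12K\sqrt{(1+2\lambda^2s)/M}\,\|\mathbf x\|_2$. Any fixed relative accuracy is therefore attainable from $O((1+\lambda^2s)\ln N)$ Fourier measurements. A gap between $\ell_1$ minimization and other decoders is also known for heavy-tailed scalar measurements [15].

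## 4 Stable and Robust Recovery

Now let $\mathbf x\in\mathcal H$ be arbitrary, and let $\mathbf y=\mathbf{A_P}\mathbf x+\mathbf e$ with $\|\mathbf e\|_2\le\eta\sqrt m$. We solve
$$(L1)^\eta\qquad\min_{\mathbf z\in\mathcal H}\|\mathbf z\|_{2,1}\quad\text{s.t.}\quad\|\mathbf{A_P}\mathbf z-\mathbf y\|_2\le\eta\sqrt m .$$
Let $\sigma_s(\mathbf x)_1$ be the $\ell_{2,1}$-distance from $\mathbf x$ to the $s$-sparse signals. The error estimate of [3] remains valid under our condition on $m$.

**Theorem 4.1.** *Let the subspaces and $A$ be as in Theorem 3.1, and assume (1). For each $\mathbf x\in\mathcal H$, with probability at least $1-\varepsilon$, every minimizer $\hat{\mathbf x}$ of $(L1)^\eta$ satisfies*
$$\|\mathbf x-\hat{\mathbf x}\|_2\le16\,\sigma_s(\mathbf x)_1+1960\sqrt s\,\eta .$$

*Proof.* Let $S$ index the $s$ largest blocks of $\mathbf x$, and put $\mathbf h=\hat{\mathbf x}-\mathbf x$. Since $\mathbf x$ is feasible, $\|\mathbf x+\mathbf h\|_{2,1}\le\|\mathbf x\|_{2,1}$ and $\|\mathbf{A_P}\mathbf h\|_2\le2\eta\sqrt m$. Now apply (8). ∎

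## 5 Appendix

We use the matrix Bernstein inequality in its one-sided form [18, Theorem 1.4].

**Theorem 5.1.** *Let $X_t$ be independent centered self-adjoint $n\times n$ matrices with $X_t\preceq\kappa I$ almost surely and $\|\sum_t\mathbb EX_t^2\|\le\sigma^2$. For $u>0$, the largest eigenvalue of $\sum_tX_t$ is at least $u$ with probability at most*
$$n\exp\Big(-\frac{u^2/2}{\sigma^2+\kappa u/3}\Big).$$

For independent random signs $\epsilon_i$ and fixed vectors $z_i$ in a Hilbert space, [17, Theorem 3.5] gives
$$\mathbb P\Big(\Big\|\sum_i\epsilon_iz_i\Big\|_2\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_i\|z_i\|_2^2}\Big).\tag{15}$$
The last lemma is a maximal form of Bennett's inequality. The argument is that of Pinelis [17].

**Lemma 5.2.** *For each $j\in[N]$, let $X_{1j},\dots,X_{Mj}$ be independent centered random vectors in a Euclidean space, with $\|X_{tj}\|_2\le\kappa$ and $\mathbb E\|X_{tj}\|_2^2\le\nu$. Then for every $\gamma>0$,*
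$$\mathbb E\max_j\Big\|\frac1M\sum_tX_{tj}\Big\|_2\le\frac{\kappa\ln(2N)}{\gamma M}+\frac{\nu e^\gamma}{\gamma\kappa}.$$

*Proof.* Regard the space as real. The function $\varphi(z)=\cosh\|z\|_2$ has Hessian at most $\varphi(z)I$, and $\varphi(z+z')\le\varphi(z)e^{\|z'\|_2}$. For a centered $X$ with $\|X\|_2\le\gamma$, Taylor's formula gives
$$\mathbb E\varphi(z+X)\le\varphi(z)\Big(1+\mathbb E\big[e^{\|X\|_2}-1-\|X\|_2\big]\Big)\le\varphi(z)\exp\big(e^\gamma\gamma^{-2}\,\mathbb E\|X\|_2^2\big).$$
Put $Z_j=(\gamma/\kappa)\sum_tX_{tj}$. Iterating the last inequality yields $\mathbb E\varphi(Z_j)\le\exp(M\nu e^\gamma/\kappa^2)$. By Jensen's inequality,
$$\exp\big(\mathbb E\max_j\|Z_j\|_2\big)\le2\sum_j\mathbb E\varphi(Z_j)\le2N\exp(M\nu e^\gamma/\kappa^2).$$
Taking logarithms completes the proof. ∎
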